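\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}

\title{\bf A Short Proof of Consistency for Wishart Mixture Clustering of Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wishart mixture fitted to sample autocovariance matrices sorts time series into groups and gives each group an autoregressive model. Ren and Barnett introduced this method, and their main theorem states that the membership probabilities and autoregressive coefficients are consistent as the series grow long. We give a short, self-contained proof. Once the likelihood is normalized so that each individual contributes a factor of at most one, a lower bound on the product is a lower bound on every factor. This yields one inequality from which the consistency of both the scale matrices and the memberships follows. The proof needs no Stirling expansion, concavity or uniform convergence. It applies directly to the fitted parameters, and the series lengths may grow at arbitrarily different rates.
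\end{abstract}

\section{Introduction}
\label{intro}

When a study records one time series per individual, pooling individuals with the same dynamics gives better models than fitting each series alone. The groups are rarely known in advance. \citet{ren} estimate them by fitting the Wishart mixture model (WMM) of \citet{hidot} to sample autocovariance matrices, and they read autoregressive (AR) coefficients from the fitted scale matrices by the Yule-Walker (YW) equations. Their main result, Theorem 3.2 of that paper, says that the memberships and coefficients are consistent when the individuals are fixed and all series lengths tend to infinity.

Consistency results for model based clustering can be sorted by what is known and what grows. With known parameters, \citet{duroy} show that the misclassification probability in a mixture of hidden Markov models decays exponentially in the series length. With unknown parameters and a growing number of individuals, there are results for $k$-means \citep{pollard}, grouped panel models \citep{bonhomme} and Bayesian Wishart mixtures \citep{li}. With unknown parameters and a fixed number of individuals, the closest later work is \citet{kusano}, on diffusions with scalar volatilities. They work with a common sample size, fixed mixing weights and a compact parameter set, on which they prove uniform convergence of the scaled log quasi-likelihood.

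For the WMM theorem itself, the only proof we know is the original one. It takes the lengths equal, replaces the sample autocovariances by their limits, and uses the scale matrices of the true groups. It then estimates the Wishart density separately for a correct and an incorrect group, each time by Stirling's formula. The passage to the fitted parameters appeals to strict concavity. That property is not available globally, because permuting distinct components of one maximizer produces another.

We replace these steps with one inequality. Let $D_{ig}$ be the log-determinant divergence between the sample autocovariance matrix of individual $i$ and the fitted scale matrix of component $g$. We show that the membership probability satisfies
\[
\hat z_{ig}\le \exp(R-n_iD_{ig}),
\]
where $n_i$ is the series length and $R$ is bounded in probability. Every individual gives weight at least $1/G$ to one of the $G$ components, so every true group has a fitted component near it. This uses up all $G$ components, and the same inequality then sends the incorrect memberships to zero.

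The ingredients are classical. Comparing the likelihood at the estimator with its value at the truth goes back to \citet{wald}. The divergence is, up to a factor, the loss of \citet{james}, and writing mixture components as exponentials of divergences is the approach of \citet{banerjee}. Its nonnegativity is the eigenvalue inequality that Ren and Barnett also use. Matching fitted centers to true centers is a familiar step, used for example by \citet{bonhomme}. Our contribution is the short argument that combines them.

Section \ref{methods} describes the model and the estimators. Section \ref{results} states the theorem, extends it to estimated degrees of freedom, and explains which runs of the EM algorithm it covers. The proofs are in the Appendix.

\section{Methods}
\label{methods}

\subsection{Autoregressive Process and Notation}
\label{model}

Fix the number of individuals $I$, the number of groups $G$ and a dimension $K\ge2$. Individual $i$ belongs to group $g_i$, and $z_{ig}$ is the indicator of $g=g_i$. If the labels are random, we condition on them. We observe $n_i\ge K$ consecutive values of the zero-mean, causal, stationary process
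\[
Y_i^{(t)}=\sum_{k=1}^{K-1}\phi_{g_i}^{(k)}Y_i^{(t-k)}+\varepsilon_i^{(t)},
\qquad \varepsilon_i^{(t)}\ \text{i.i.d. } \mathrm N(0,\kappa_{g_i}),
\]
where $\kappa_g>0$. Write $\Phi_g=[\phi_g^{(1)},\dots,\phi_g^{(K-1)}]^T$. We assume that $G$ is correctly specified, meaning that every group has a member and the pairs $(\Phi_g,\kappa_g)$ are distinct. All limits are taken as $\min_i n_i\to\infty$.

Let $\Sigma_g^0$ be the covariance matrix of $K$ consecutive values in group $g$, which Ren and Barnett denote by $\kappa_g\zeta_g$. It is positive definite because each value contains an innovation independent of the past. For a positive definite matrix with scalar upper left block $q$, define the YW map by
\[
\Sigma=\begin{bmatrix}q&\mathbf u^T\\ \mathbf u&\mathbf Q\end{bmatrix},
\qquad \operatorname{YW}(\Sigma)=\mathbf Q^{-1}\mathbf u .
\]
This map is continuous and is unchanged by rescaling $\Sigma$. At $\Sigma=\Sigma_g^0$ the YW equations read $\Phi_g=\mathbf Q^{-1}\mathbf u$ and $\kappa_g=q-\mathbf u^T\Phi_g$ \citep[Section 8.1]{brockwell}. In particular, $\Sigma_1^0,\dots,\Sigma_G^0$ are distinct.

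The sample autocovariance matrix $\bC_i$ and the scatter matrix $\bS_i$ are the $K\times K$ matrices given by
\[
\hat\gamma_i(k)=\frac1{n_i}\sum_{t=1}^{n_i-k}Y_i^{(t)}Y_i^{(t+k)},\qquad
[\bC_i]_{rs}=\hat\gamma_i(|r-s|),\qquad \bS_i=n_i\bC_i .
\]
They are almost surely positive definite, since $\bS_i$ is the Gram matrix of $K$ shifts of a nonzero sequence padded with zeros.

\subsection{Wishart Mixture Model}

The Wishart density with scale $\Sigma\succ0$ and $\nu>K-1$ degrees of freedom is
\begin{equation}\label{wishart}
f_W(\bS\mid\Sigma,\nu)=b(\bS)\,
\frac{|\Sigma^{-1}\bS/2|^{\nu/2}\exp\{-\tr(\Sigma^{-1}\bS)/2\}}
{\prod_{k=1}^K\Gamma\{(\nu-k+1)/2\}},
\end{equation}
where $b(\bS)>0$ involves neither $\Sigma$ nor $\nu$. The parameter $\Theta$ consists of a probability vector $(\pi_1,\dots,\pi_G)$ and arbitrary positive definite matrices $\Sigma_1,\dots,\Sigma_G$. The WMM likelihood is
\begin{equation}\label{lik}
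L(\Theta)=\prod_{i=1}^I\sum_{g=1}^G\pi_gf_W(\bS_i\mid\Sigma_g,n_i).
\end{equation}
It serves only as a fitting criterion, and we do not assume that $\bS_i$ has a Wishart distribution. An estimator $\hat\Theta$ determines memberships and AR coefficients through
\begin{equation}\label{est}
\hat z_{ig}=\frac{\hat\pi_gf_W(\bS_i\mid\hat\Sigma_g,n_i)}
{\sum_{j=1}^G\hat\pi_jf_W(\bS_i\mid\hat\Sigma_j,n_i)},
\qquad \hat\Phi_g=\operatorname{YW}(\hat\Sigma_g).
\end{equation}

Ren and Barnett use the maximum likelihood estimator (MLE), sought by running the EM algorithm from several starting points. The algorithm alternates the computation of $\hat z_{ig}$ with the updates
\begin{equation}\label{mstep}
\hat\pi_g=\frac1I\sum_i\hat z_{ig},\qquad
\hat\Sigma_g=\frac{\sum_i\hat z_{ig}n_i\bC_i}{\sum_i\hat z_{ig}n_i}.
\end{equation}
An iteration never decreases $L$ \citep{dempster}. It also moves each scale matrix of positive weight into the convex hull of the $\bC_i$, which is a compact set of positive definite matrices. Since $L$ is continuous and does not depend on components of weight zero, the MLE exists.

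The only property of the MLE that we need is that, for some constant $c\in(0,1]$,
\begin{equation}\label{benchmark}
L(\hat\Theta)\ge c\prod_{i=1}^If_W(\bS_i\mid\Sigma_{g_i}^0,n_i)
\quad\text{with probability tending to one.}
\end{equation}
The MLE satisfies this with $c=G^{-I}$: evaluate \eqref{lik} at $\pi_g=1/G$ and $\Sigma_g=\Sigma_g^0$, and keep only the term $g=g_i$ of each sum.

\subsection{Estimated Degrees of Freedom}
\label{variant}

Ren and Barnett also propose a variant in which component $g$ has density $f_W(\bS_i\mid\Sigma_g,\lambda_gn_i)$ in \eqref{lik} and \eqref{est}. The factors $\lambda_g$ are estimated subject to $(K-1)/\min_in_i<\lambda_g\le U$, for a fixed $U>0$. Their consistency proof does not treat this variant.

\section{Results}
\label{results}

\subsection{Asymptotic Results}

The following statement contains Theorem 3.2 of \citet{ren}. The likelihood ignores the numbering of the components, so the conclusion necessarily holds up to a relabeling, which may depend on the data.

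\begin{theorem}\label{main}
Under the model of Section \ref{model}, let $\hat\Theta$ be the MLE or any other estimator satisfying \eqref{benchmark}. Let every $n_i\to\infty$, with no restriction on the relative rates. After relabeling the fitted components,
\[
\hat z_{ig}\pto z_{ig},\qquad \hat\Sigma_g\pto\Sigma_g^0,\qquad \hat\Phi_g\pto\Phi_g
\qquad\text{for all } i \text{ and } g .
\]
\end{theorem}

The only probabilistic input to the proof is $\bC_i=\Sigma_{g_i}^0+O_P(n_i^{-1/2})$. If the ratios $n_i/n_j$ are bounded, $\bC_i\pto\Sigma_{g_i}^0$ is enough. The proof therefore also applies to the autocorrelation matrices $\bC_i/\hat\gamma_i(0)$, with their limits in place of the $\Sigma_{g_i}^0$. In that case the innovation variances may differ within a group, and the $\Phi_g$ must be distinct.

A small change to the argument covers the variant of Section \ref{variant}. This extension is not used in the proof of Theorem \ref{main}.

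\begin{theorem}\label{second}
Under the same model, suppose that the variant of Section \ref{variant} is fitted so that its likelihood is at least a fixed fraction $c\in(0,1]$ of the supremum. After relabeling, $\hat z_{ig}\pto z_{ig}$, $\hat\lambda_g\hat\Sigma_g\pto\Sigma_g^0$ and $\hat\Phi_g\pto\Phi_g$ for all $i$ and $g$.
\end{theorem}

Appendices \ref{proof} and \ref{proof2} contain the two proofs.

\subsection{Initialization of the EM Algorithm}

Some condition such as \eqref{benchmark} is necessary when $G\ge2$. The choice $\hat\pi_g=1/G$ and $\hat\Sigma_g=\sum_i\bS_i/\sum_in_i$ for all $g$ is a fixed point of EM at which every $\hat z_{ig}$ equals $1/G$.

Finding the global maximum is not necessary, however. Once \eqref{benchmark} holds, it holds after any number of further iterations. It holds at the true scale matrices with any fixed positive weights, which is the case computed by Ren and Barnett. It also holds after applying \eqref{mstep} to the true labels, because that update maximizes the lower bound $\prod_i\pi_{g_i}f_W(\bS_i\mid\Sigma_{g_i},n_i)$ on $L$.

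Theorem \ref{main} thus covers a single EM run started from any partition that is correct with probability tending to one. Single linkage clustering of the $\bC_i$ into $G$ groups, in Frobenius distance, gives such a partition. Indeed, the distances tend to zero within groups and to positive limits between groups.

\section{Conclusion}

The WMM is consistent because a good fit to one series cannot compensate for a poor fit to another. No normalized likelihood factor exceeds one, and the true parameters already come within $O_P(1)$ of this ceiling on the log scale. The MLE must therefore fit every individual well, including one whose series is much shorter than the rest. As in the original theorem, $I$ is fixed and $G$ is correctly specified.

\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proof of Theorem \ref{main}}
\label{proof}

For $\bC,\Sigma\succ0$, let $m_1,\dots,m_K>0$ be the eigenvalues of the symmetric matrix $\bW=\bC^{1/2}\Sigma^{-1}\bC^{1/2}$, and put
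\[
D(\bC,\Sigma)=\frac12\left\{\tr(\Sigma^{-1}\bC)-\log|\Sigma^{-1}\bC|-K\right\}
=\frac12\sum_{k=1}^K(m_k-1-\log m_k).
\]
The function $x-1-\log x$ decreases strictly to zero on $(0,1]$ and increases strictly on $[1,\infty)$. Hence $D\ge0$, with equality exactly when $\bC=\Sigma$, and $D\to0$ forces $\bW$ to tend to the identity. Since $\Sigma=\bC^{1/2}\bW^{-1}\bC^{1/2}$, for random $\bC$ and $\Sigma$ we have
\begin{equation}\label{close}
\bC\pto\Sigma_g^0\ \text{ and }\ D(\bC,\Sigma)\pto0
\quad\Longrightarrow\quad \Sigma\pto\Sigma_g^0 .
\end{equation}

\paragraph{Step 1: the true matrices fit well.}
Let $\gamma$ be the autocovariance function of series $i$. It decays geometrically, as for any causal AR process \citep[Chapter 3]{brockwell}. The bias of $\hat\gamma_i(k)$ is $-k\gamma(k)/n_i$. The formula for Gaussian fourth moments and the Cauchy-Schwarz inequality give
\[
\operatorname{Var}\hat\gamma_i(k)
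\le\frac1{n_i}\sum_{h\in\mathbb Z}\left\{\gamma(h)^2+|\gamma(h+k)\gamma(h-k)|\right\}
\le\frac2{n_i}\sum_{h\in\mathbb Z}\gamma(h)^2 .
\]
Thus $\bC_i=\Sigma_{g_i}^0+O_P(n_i^{-1/2})$. The smooth function $\bC\mapsto D(\bC,\Sigma_g^0)$ takes its minimum value zero at $\Sigma_g^0$, so it is $O(\|\bC-\Sigma_g^0\|^2)$ near that point. Therefore
\[
0\le R:=\sum_{i=1}^In_iD(\bC_i,\Sigma_{g_i}^0)-\log c=O_P(1).
\]
From here on we use only $\bC_i\pto\Sigma_{g_i}^0$ and $R/n_i\pto0$.

\paragraph{Step 2: the membership inequality.}
By \eqref{wishart},
\[
f_W(\bS_i\mid\Sigma,n_i)=f_W(\bS_i\mid\bC_i,n_i)\,e^{-n_iD(\bC_i,\Sigma)} .
\]
Write $D_{ig}=D(\bC_i,\hat\Sigma_g)$ and $p_i=\sum_g\hat\pi_ge^{-n_iD_{ig}}$, and work on the event in \eqref{benchmark}. Dividing that inequality by $\prod_if_W(\bS_i\mid\bC_i,n_i)$ gives $\prod_ip_i\ge e^{-R}$. Every $p_i$ is at most one, so every $p_i$ is at least $e^{-R}$. Hence
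\begin{equation}\label{key}
\hat z_{ig}=\frac{\hat\pi_ge^{-n_iD_{ig}}}{p_i}\le e^{R-n_iD_{ig}} .
\end{equation}
When $\hat z_{ig}>0$, this says $n_iD_{ig}\le R-\log\hat z_{ig}$. Multiplying by $\hat z_{ig}$ and using $-x\log x\le1$ gives $\hat z_{ig}D_{ig}\le(R+1)/n_i$, which is also true when $\hat z_{ig}=0$. Consequently
\begin{equation}\label{product}
\max_{i,g}\ \hat z_{ig}D_{ig}\pto0 .
\end{equation}

\paragraph{Step 3: matching components to groups.}
For each group $g$, fix a member $i$, and let $s(g)$ be the first index $j$ that maximizes $\hat z_{ij}$. Then $\hat z_{i,s(g)}\ge1/G$, so $D_{i,s(g)}\pto0$ by \eqref{product}, and $\hat\Sigma_{s(g)}\pto\Sigma_g^0$ by \eqref{close}. These $G$ limits are distinct, so with probability tending to one $s$ is injective and hence a permutation. On that event, give component $s(g)$ the label $g$. Now $\hat\Sigma_g\pto\Sigma_g^0$ for every $g$, and $\hat\Phi_g\pto\Phi_g$ by continuity of the YW map.

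Finally, if $g\ne g_i$, then $D_{ig}\pto D(\Sigma_{g_i}^0,\Sigma_g^0)>0$. Relabeling does not affect \eqref{product}, so $\hat z_{ig}\pto0$. The memberships of individual $i$ sum to one, and therefore $\hat z_{ig_i}\pto1$. \qed

\section{Proof of Theorem \ref{second}}
\label{proof2}

Now put $D_{ig}=D(\bC_i,\hat\lambda_g\hat\Sigma_g)$. It suffices to prove \eqref{product}, because Step 3 then applies to the matrices $\hat\lambda_g\hat\Sigma_g$ and the YW map ignores scale. By \eqref{wishart},
\[
f_W(\bS_i\mid\Sigma,\lambda n_i)=b(\bS_i)\,a(\lambda n_i)\,e^{-\lambda n_iD(\bC_i,\lambda\Sigma)},
\qquad
a(\nu)=\frac{\{\nu/(2e)\}^{K\nu/2}}{\prod_{k=1}^K\Gamma\{(\nu-k+1)/2\}} .
\]
The digamma function $\psi=\Gamma'/\Gamma$ is increasing, and $\log x-\psi(x)>1/(2x)$ for all $x>0$ \citep[see][]{alzer}. For $\nu>K-1$ it follows that
\[
(\log a)'(\nu)=\frac12\sum_{k=1}^K\left\{\log\frac\nu2-\psi\left(\frac{\nu-k+1}2\right)\right\}
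\ge\frac K{2\nu}\ge\frac1\nu .
\]
So $a(\nu)/\nu$ is nondecreasing, and
\[
w_{ig}:=\frac{f_W(\bS_i\mid\hat\Sigma_g,\hat\lambda_gn_i)}{b(\bS_i)\,a(Un_i)}
\le\frac{\hat\lambda_g}U\,e^{-\hat\lambda_gn_iD_{ig}}\le1 .
\]
Let $p_i=\sum_g\hat\pi_gw_{ig}\le1$. Comparing the fitted likelihood with its value at $\pi_g=1/G$, $\lambda_g=U$ and $\Sigma_g=\Sigma_g^0/U$ gives
\[
p_i\ge\prod_{j=1}^Ip_j\ge e^{-R'},\qquad
R'=U\sum_{j=1}^In_jD(\bC_j,\Sigma_{g_j}^0)+I\log G-\log c .
\]
Step 1 shows that $R'=O_P(1)$. Since $\hat z_{ig}=\hat\pi_gw_{ig}/p_i$ and $xe^{-x}\le1$,
\[
\hat z_{ig}D_{ig}\le\frac{e^{R'}}U\,\hat\lambda_gD_{ig}\,e^{-\hat\lambda_gn_iD_{ig}}
\le\frac{e^{R'}}{Un_i}\pto0 .
\]
This is \eqref{product}. \qed

\end{document}
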